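\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\es}{\epsilon_{\mathrm{score}}}
\newcommand{\rmd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Convergence of Score-Based Discrete Diffusion Models:\\ A Short Proof by Time Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
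Discrete diffusion models are sampled from score estimates on a time grid. The main theorem of Zhang, Chen and Gu (2025) states that, for a suitably chosen early stopping time $\delta$, freezing the score between grid points costs a Kullback--Leibler (KL) error that is linear in the dimension $d$ and quadratic in the step size $h$. We give a short, elementary proof of this theorem with no added assumption. The error caused by a fixed time lag in the score is exactly the decay rate of the KL divergence between the forward marginal and its own time shift, so it telescopes. We also examine how freely $\delta$ may be chosen. The total variation (TV) bound holds for every $\delta\le1$. The KL bound holds for some $\delta$ at every scale, and for every $\delta\le 1$ outside the range $h<\delta<dh^2$. A counterexample shows that inside this range $\delta$ cannot be arbitrary.
\end{abstract}

\section{Introduction}
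A diffusion model \citep{sohl} generates data by learning to undo a noising process. For categorical data \citep{austin}, the noise is commonly a continuous-time Markov chain (CTMC) \citep{campbell}. Its reversal is determined by ratios of forward probabilities, called the discrete score, and these can be learned from samples \citep{lou}.

\citet{zcg} studied the sampler on $[S]^d$ that holds the score estimator fixed on each time interval of length $h$ and simulates the resulting chain exactly. Their main result, Theorem~1 of that paper, has a discretization error of order $dh^2$, up to factors involving $S$, the horizon and the early stopping time. Their argument uses Girsanov's theorem for Feller processes, Dynkin's formula, a modified log-Sobolev inequality, and a pointwise bound on the movement of the score. The last of these does not hold in general (Section~\ref{sec:main}), so a new proof has to replace it. This paper makes two contributions.

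\begin{enumerate}[leftmargin=*]
\item We prove the theorem using two differentiations of finite sums, Jensen's inequality, and moments of independent two-valued variables. For $h\le\delta$ the proof gives the smaller discretization error $O(dh^2/\delta)$, which involves neither $S$, nor the horizon, nor a bound on the estimator.
\item The theorem allows a choice of $\delta$. We show that every choice works for the TV bound, and also for the KL bound whenever its right-hand side is at most $1/4$. We also show that one stronger reading is false: the KL bound does not hold for all $\delta$ below a threshold depending only on $S$. This counterexample is separate from the convergence proof.
\end{enumerate}

\noindent\textbf{Notation.} Let $S\ge2$ and $d\ge1$, and let $\pi^d$ be the uniform law on $[S]^d$. We write $\x\sim\y$ if $\x$ and $\y$ differ in exactly one coordinate, and $\sum_{\x\sim\y}$ runs over ordered pairs. A dot denotes a time derivative, and $\lesssim$ hides a universal constant. A smooth convex function $\Phi$ has Bregman divergence $D_\Phi(a\Vert b)=\Phi(a)-\Phi(b)-\nabla\Phi(b)\cdot(a-b)\ge0$. For $I(a)=a\log a$ this is $D_I(a\Vert b)=a\log(a/b)-a+b$.

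\section{Related Work}
\begin{table}[t]
\centering\small
\caption{Discretization terms in KL bounds for the uniform noising process. The first two rows use their own score error assumptions. In the last row $h\le\delta$, and $\delta$ is as in Theorem~\ref{thm1}(i) or (ii).}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Space & Sampler & Discretization term & Reference\\
\midrule
$\{0,1\}^d$ & continuous-time score & none & \citet{chenying}\\
$[S]^d$ & $\tau$-leaping & $hd\log(S/h)$ & \citet{dhw}\\
$[S]^d$ & score frozen in time & $\delta^{-3}C_1S^2h^3d+C_1S^2h^2dT$ & \citet{zcg}\\
$[S]^d$ & score frozen in time & $h^2d/\delta$ & this work\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Convergence Analysis of Discrete Diffusion Models.}
\citet{chenying} analyzed exact simulation on the hypercube. \citet{liang}, adapting an argument of \citet{cll}, replaced Girsanov's theorem by a differential inequality. \citet{dhw} obtained the sharp linear dependence on $d$ for $\tau$-leaping, and \citet{conforti} obtained nearly linear rates for masked and random walk dynamics. These later discretization bounds concern samplers that also freeze the state at which the score is evaluated. They are of first order in $h$ and do not give the second-order bound of \citet{zcg}, of which we know no other proof. See Table~\ref{tab}. For Gaussian noise, about $\sqrt d$ distinct noise levels are necessary \citep{xun} and, with a different sampler, sufficient \citep{wang}.

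\noindent\textbf{Origins of the Tools.}
The score bound and the passage from KL to TV follow \citet{chenying} and \citet{zcg}, and the split into score movement and score error follows the latter. Differentiating the KL divergence along the sampler is the method of \citet{liang}. The three-point identity for $D_I$ is standard and is also used by \citet{dhw}. It is classical that convex functions of likelihood ratios decrease in mean along a Markov chain \citep{morimoto,merhav}. For the link between KL decay and score matching, see \citet{lyu} and, in the discrete case, \citet[Lemma~9]{blunda}. What we add is the application of this principle to the time shift and the time derivative of a single forward flow. Averaging over the position of the grid is in the spirit of the randomized midpoint method \citep{shen}. Our counterexample draws on the freezing transition of the random energy model \citep{derrida}. Random codebooks, with estimators altered on atypical states, also appear in \citet{xun}.

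\section{Background on Score-Based Discrete Diffusion Models}
Consider a finite CTMC with symmetric rate matrix $Q$. Its marginals solve $\dot q_t=Qq_t$. If they are positive, then the chain that jumps from $x$ to $y\ne x$ at rate $Q(x,y)q_{T-t}(y)/q_{T-t}(x)$, started from $q_T$, has law $q_{T-t}$ at time $t$. This can be checked by substitution in its Kolmogorov equation. A score-based model replaces the unknown ratios by positive estimates, whose quality is measured by $D_I$ \citep{lou}.

\section{Problem Setting}
\noindent\textbf{Forward Process.}
Start from an arbitrary law $q_0=\pdata$ on $[S]^d$, and resample each coordinate uniformly at rate one, independently of the others. Then
\[
\dot q_t=Qq_t,\qquad Qf(\x)=\frac1S\sum_{\y:\,\y\sim\x}\big(f(\y)-f(\x)\big).
\]
Let $\mu_A$ be the law of a data point whose coordinates in $A\subseteq[d]$ have been resampled. Conditioning on the set of resampled coordinates gives
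\begin{equation}\label{eq:mix}
q_t=\sum_{A\subseteq[d]}b_t(A)\mu_A,\qquad b_t(A)=(1-e^{-t})^{|A|}e^{-t(d-|A|)}.
\end{equation}
Given the starting point, the coordinates at time $t$ are independent. The law of each is a mixture of a point mass, with weight $e^{-t}$, and the uniform law. Convexity of KL, used first in the starting point and then in each coordinate, yields
\begin{equation}\label{eq:init}
\KL(q_t\Vert\pi^d)\le de^{-t}\log S.
\end{equation}

\noindent\textbf{Reverse Process and Score Model.}
For $t>0$ and $\x\sim\y$, the score is $s_t(\x,\y)=q_t(\y)/q_t(\x)$, and the reverse rate is $s_t(\x,\y)/S$. We often omit the arguments $(\x,\y)$. Any two entries of the one-coordinate transition kernel have ratio at most $1+S/(e^t-1)$. Hence
\begin{equation}\label{eq:score}
(1+S/t)^{-1}\le s_t\le 1+S/t.
\end{equation}

\noindent\textbf{Algorithm.}
Fix $\delta,h>0$ and an integer $K\ge1$. Put $t_k=\delta+kh$ and $T=t_K$, and write $\bar t=t_k$ for $t\in(t_{k-1},t_k]$. Positive estimates $\hat s_{t_1},\dots,\hat s_{t_K}$ are given. The sampler starts from $\pi^d$. For $k=K,\dots,1$ in turn, it runs for time $h$ the CTMC that jumps from $\x$ to $\y\sim\x$ at rate $\hat s_{t_k}(\x,\y)/S$. Its law after time $t$ is $p_t$, so its output has law $p_{T-\delta}$. This is the sampler of \citet{zcg}.

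\section{Main Results}\label{sec:main}
The only assumption is Assumption~1 of \citet{zcg}.

\begin{assumption}[Score estimation error]\label{ass}
$\displaystyle\frac1S\int_\delta^T\sum_{\x\sim\y}q_t(\x)D_I(s_{\bar t}\Vert\hat s_{\bar t})\,\rmd t\le\es$.
\end{assumption}

Let $C_1=\max\{1+S/\delta,\ \max_k\Vert\hat s_{t_k}\Vert_\infty\}$ and
\[
\B=de^{-T}\log S+\delta^{-3}C_1S^2h^3d+C_1S^2h^2dT+C_1^2\es.
\]
Theorem~1 of \citet{zcg} asserts that a choice of small $\delta=\tilde O(S^{-2/3})$ gives
\begin{align}
\KL(q_\delta\Vert p_{T-\delta})&\lesssim\B,\label{eq:KL}\\
\TV(\pdata,p_{T-\delta})&\lesssim\sqrt\B+\big(1-e^{-d\delta(S-1)/S}\big).\label{eq:TV}
\end{align}

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass}, the following hold for all $S,d,h,K$ and $\pdata$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every $\delta_0\in(0,1/2]$ there is a $\delta\in[\delta_0,2\delta_0]$, depending on neither $K$ nor the estimator, for which \eqref{eq:KL} holds. If $h\ge\delta_0$, one may take $\delta=\delta_0$. Otherwise at least half of $[\delta_0,\delta_0+h]$, by length, consists of such $\delta$.
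\item The bound \eqref{eq:KL} holds for every $\delta\in(0,1]$ that does not satisfy $h<\delta<dh^2$. This includes every $\delta\le1/d$, and every $\delta\in(0,1]$ for which $\B\le1/4$.
\item The bound \eqref{eq:TV} holds for every $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm1}. Parts (i) and (iii) with $\delta_0=S^{-2/3}/2$, or any smaller $\delta_0$, give the theorem of \citet{zcg}. The good values in (i) may depend on $\pdata$ and $h$. Part (ii) gives the explicit choice $\delta=\min\{S^{-2/3},1/d\}$, which depends on neither. Note that the last term of \eqref{eq:TV} is small only if $\delta\lesssim1/d$.

One might hope that \eqref{eq:KL} holds for \emph{every} small $\delta$, uniformly in $d$ and $h$. It does not.

\begin{theorem}\label{thm2}
Let $S=2$ and fix any $\delta\in(0,1]$. There is a constant $c=c(\delta)>0$ with the following property. For every large integer $N$ and $h=1/N$, there exist $d$, $K$, $\pdata$, $\es$ and an estimator satisfying Assumption~\ref{ass} such that
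\[
\KL(q_\delta\Vert p_{T-\delta})\ge cN^{1/8}\,\B.
\]
\end{theorem}

The construction is in Appendix~\ref{app:thm2}. By Theorem~\ref{thm1}(ii), such examples cannot occur when $\B$ is small, so they do not affect the iteration complexity. Lemmas~\ref{lem:dec} and~\ref{lem:move}(c) below give the following count directly.

\begin{corollary}
Let $\delta,\epsilon\in(0,1]$, $h=\min\{\delta,\sqrt{\epsilon\delta/d}\}$ and $K=\lceil h^{-1}\log(2\epsilon^{-1}d\log S)\rceil$. Under Assumption~\ref{ass}, $\KL(q_\delta\Vert p_{T-\delta})\lesssim\epsilon+(1+S/\delta)^2\es$.
\end{corollary}

\noindent\textbf{Comparison with \citet{zcg}.}
Their Lemma~3 claims that $s_t(\x,\y)$ is Lipschitz in $t$ with a constant free of $d$. Its proof factorizes the backward transition kernel over coordinates, which is not valid for general data. For a counterexample, take the alphabet $\{0,1\}$ and fix $t>0$. Let $\pdata$ be the mixture of $\pi^d$ and the point mass at $\mathbf 0$ whose two parts contribute equally to $q_t(\mathbf 0)$. Differentiating gives $\dot s_t(\mathbf 0,\y)\ge d/(2(e^t+1)^2)$. We use only an integrated bound on the score movement.

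We do not prove their Theorem~2, the variant with $\delta=0$, because it is false as stated. On $\{0,1\}^d$ take the forward flow $q_t(\x)=2^{-d}(1+\frac12e^{-dt}(-1)^{\sum_ix^i})$, with $\hat s\equiv1$, $h=d^{-2/3}$ and $K=\lceil2h^{-1}\log d\rceil$. The scores are at most $3$, the one-coordinate marginals are uniform, and $\es=O(dTe^{-2dh})$. Their bound is then $O(de^{-T}+dh^2T+\es)$, which tends to zero as $d\to\infty$. But the output is uniform, and $\KL(q_0\Vert\pi^d)=\frac34\log\frac32+\frac14\log\frac12>0$.

\section{Overview of Key Proof Techniques}
Define the cost of using the time-$v$ score at time $t$, and the total score movement, by
\[
F(t,v)=\frac1S\sum_{\x\sim\y}q_t(\x)D_I(s_t\Vert s_v),\qquad M(\delta)=\int_\delta^\infty F(t,\bar t)\,\rmd t.
\]
Here the grid is continued past $T$, so $M$ depends on neither $K$ nor the estimator. Differentiating the KL divergence along the sampler reduces Theorem~\ref{thm1} to a bound on $M(\delta)$.

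\noindent\textbf{Dissipation Along Time Shifts.}
The forward equation is linear and autonomous. So for a fixed lag $a\ge0$, both $q_{v-a}$ and $\dot q_v$ solve it as functions of $v>a$. Divide them by $q_v$ and set
\[
R_v=(m_v,w_v)=\Big(\frac{q_{v-a}}{q_v},\ \frac{h\dot q_v}{q_v}\Big).
\]

\begin{proposition}\label{prop:diss}
Let $\Phi$ be smooth and convex on $(0,\infty)\times\mathbb R$. For $\delta>0$ and $a\ge0$,
\[
\int_{\delta+a}^\infty\frac1S\sum_{\x\sim\y}q_v(\y)D_\Phi\big(R_v(\y)\Vert R_v(\x)\big)\,\rmd v\le\E_{q_{\delta+a}}\Phi(R_{\delta+a})-\Phi(1,0).
\]
\end{proposition}

The proof, in Appendix~\ref{app:diss}, is one differentiation. By \eqref{eq:mix} and Jensen's inequality, the right-hand side is bounded by a computation with $d$ independent coins, in which $\pdata$ and $S$ do not appear.

\noindent\textbf{Score Movement Bound.}
For $\Phi=m\log m$ the integrand is exactly $F(v-a,v)$. For $a\le h\le\delta\le1$ this gives
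\[
\int_{\delta+a}^\infty F(v-a,v)\,\rmd v\le\KL(q_\delta\Vert q_{\delta+a})\le 3dh^2/\delta.
\]
As the stopping time moves through an interval of length $h$, the grid points visit each later time once. So the average of $M$ over that interval is at most $3dh^2/\delta$. This is the estimate behind the original theorem. To treat a prescribed $\delta$, we apply the same proposition once more, with $\Phi=(m+w^2)^2$.

\section{Conclusion and Future Work}
The second-order error of the time-frozen sampler comes from the fact that $\KL(q_\delta\Vert q_{\delta+h})$ is quadratic in $h$ and linear in $d$. Proposition~\ref{prop:diss} uses little about the forward chain beyond time homogeneity, so other rate matrices are a natural next case. We leave open the sharp worst-case error for a prescribed $\delta$ with $h<\delta<dh^2$.

\appendix

\section{Main Proofs}\label{app:A}
\subsection{Proof of Proposition~\ref{prop:diss}}\label{app:diss}
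Drop the index $v$. Both $q$ and $qR$ solve the forward equation, so
\[
q(\x)\dot R(\x)=Q(qR)(\x)-R(\x)\,Qq(\x)=\frac1S\sum_{\y:\,\y\sim\x}q(\y)\big(R(\y)-R(\x)\big).
\]
By the symmetry of $Q$,
\[
\sum_\x\dot q(\x)\Phi(R(\x))=\frac1S\sum_{\x\sim\y}q(\y)\big(\Phi(R(\x))-\Phi(R(\y))\big).
\]
The product rule now gives
\[
\frac{\rmd}{\rmd v}\E_q\Phi(R)=-\frac1S\sum_{\x\sim\y}q(\y)D_\Phi\big(R(\y)\Vert R(\x)\big).
\]
Integrate from $\delta+a$. At any upper limit $\E_q\Phi(R)\ge\Phi(\E_qR)=\Phi(1,0)$. \qed

\subsection{Proof of Theorem~\ref{thm1}}\label{app:thm1}
We use two lemmas, both proved in Appendix~\ref{app:B}. Write $\gamma=dh^2/\delta$.

\begin{lemma}[Error decomposition]\label{lem:dec}
Under Assumption~\ref{ass},
\[
\KL(q_\delta\Vert p_{T-\delta})\le de^{-T}\log S+2M(\delta)+2(1+S/\delta)^2\es.
\]
\end{lemma}

\begin{lemma}[Score movement bound]\label{lem:move}
Part \textup{(a)} below holds for all $\delta,h>0$, and parts \textup{(b)} and \textup{(c)} hold for $h\le\delta\le1$:
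\[
\textup{(a)}\ \ M(\delta)\le\frac{4dS^2}{\delta},\qquad
\textup{(b)}\ \ \frac1h\int_\delta^{\delta+h}M(\sigma)\,\rmd\sigma\le3\gamma,\qquad
\textup{(c)}\ \ M(\delta)\le12(e^{3\gamma}-1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{lem:dec}, the bound \eqref{eq:KL} follows from $M(\delta)\lesssim\B$. If $\delta\le h$, the second term of $\B$ is at least $dS^2/\delta$, and Lemma~\ref{lem:move}(a) suffices. If $h<\delta\le1$, then
\begin{equation}\label{eq:gamma}
\gamma\le4\B.
\end{equation}
Indeed, for $T\ge1$ the third term of $\B$ is at least $\gamma$, and for $T<1$ the first term is at least $d/4\ge\gamma/4$.

(i) It remains to treat $h<\delta_0$. By Lemma~\ref{lem:move}(b) and Markov's inequality, at least half of the points $\delta\in[\delta_0,\delta_0+h]$ satisfy $M(\delta)\le6dh^2/\delta_0\le12dh^2/\delta$. Apply \eqref{eq:gamma}.

(ii) If $h<\delta$ and $\gamma\le1$, then Lemma~\ref{lem:move}(c) gives $M(\delta)\lesssim\gamma\le4\B$. The only case left is $h<\delta<dh^2$. There $\delta<d\delta^2$, so $\delta>1/d$, and $\B>1/4$ by \eqref{eq:gamma}.

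(iii) We have $\TV(q_\delta,p_{T-\delta})\lesssim\sqrt\B$. This is trivial if $\B>1/4$, and otherwise follows from (ii) and Pinsker's inequality $\TV\le\sqrt{\KL/2}$. The forward chain leaves each state at rate $d(S-1)/S$, so $\TV(\pdata,q_\delta)\le1-e^{-d\delta(S-1)/S}$. Add the two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{app:thm2}
The data distribution will contain a component of tiny mass that nevertheless governs the frozen score during most of each step. That score drives the sampler into a rare set, where the estimator can trap it at almost no cost.

Use the alphabet $\{0,1\}$ and let $d=2n$. Positive constants $c,C$ depend only on $\delta$ and may change from line to line. We first take $N$ large and then let $n\to\infty$. A quantity is \emph{negligible} if it is exponentially small in $n$ for fixed $N$. Write $|\y|$ for Hamming weight and $\mathrm{kl}$ for the KL divergence between Bernoulli laws. Subtraction of vectors is modulo~$2$. On $\{0,1\}^n$ the forward kernel is $P_t(\y-\bu)$, where
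\[
P_t(\y)=\theta(t)^{|\y|}(1-\theta(t))^{n-|\y|},\qquad\theta(t)=\tfrac12(1-e^{-t}).
\]
With $h=1/N$, set
\[
\eta=h^{7/4},\qquad\tau=h^{9/8},\qquad\beta=20\eta^2/\theta(\delta),\qquad\omega_k=e^{-(N+1-k)\beta n}\quad(k\in[N]).
\]
Then $N\beta=O(h^{5/2})$ is of smaller order than each of $h^2$, $\tau^2$ and $\eta$. The next lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}[Layered code]\label{lem:code}
There are a measure $\nu$ on $\{0,1\}^n$ and a set $G\subseteq\{0,1\}^n$ such that the total mass $|\nu|$ and $\pi^n(G^c)$ are negligible and the following holds. Let
\[
f_t(\y)=2^n\sum_\bu\nu(\bu)P_t(\y-\bu),\qquad W_k=\dot f_{t_k}/f_{t_k}.
\]
Then for all $\y\in G$ and $k\in[N]$,
\[
e^{-\beta n/2}\le f_{t_k}(\y)/\omega_k\le e^{\beta n/2},\qquad c\eta n\le W_k(\y)\le C\eta n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm2}]
For $\y\sim\y'$ put $\rho_k(\y,\y')=f_{t_k}(\y')/f_{t_k}(\y)$. This is a score of the normalized measure $\nu$, so it obeys \eqref{eq:score}. The forward equation gives
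\begin{equation}\label{eq:W}
W_k(\y)=\frac12\sum_{\y':\,\y'\sim\y}\big(\rho_k(\y,\y')-1\big),\qquad\text{and so } |W_k|\le Cn\text{ everywhere}.
\end{equation}

\emph{Construction.} Write a state as $(\z,\y)$ with $\z,\y\in\{0,1\}^n$. Take $\pdata=(1-|\nu|)P_\tau\otimes\pi^n+P_0\otimes\nu$, where $P_0$ is the point mass at $\mathbf 0$. Then
\begin{equation}\label{eq:q}
2^nq_t(\z,\y)=(1-|\nu|)P_{t+\tau}(\z)+P_t(\z)f_t(\y).
\end{equation}
Let $K=\lceil2N\log N\rceil$. For $k\le N$ and a flip $\y\to\y'$, let $\hat s_{t_k}$ equal $\rho_k(\y,\y')$ if $\y\in G$, and $e^{-n}$ if $\y\notin G$. For flips of $\z$, and for all $k>N$, let $\hat s_{t_k}=s_{t_k}$. Then $C_1=1+2/\delta$.

\emph{Score error.} Let $\es$ equal the left-hand side of Assumption~\ref{ass}. Every divergence $D_I$ there is at most $Cn$. So the second component of $q_t$ and the states with $\y\notin G$ contribute negligibly. For $\y\in G$ and $k\le N$, the true score of the flip $\y\to\y'$ at time $t_k$ is $\lambda+(1-\lambda)\rho_k$, where $\lambda$ is the share of the first term in \eqref{eq:q}. Since $f_{t_k}(\y)\ge e^{-2N\beta n}$,
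\[
\lambda\le\lambda_k(\z):=\min\big\{1,\ e^{2N\beta n}P_{t_k+\tau}(\z)/P_{t_k}(\z)\big\}.
\]
By convexity the error of this flip is at most $\lambda_k(\z)D_I(1\Vert\rho_k)$. The terms $\log\rho_k$ cancel between the two orientations of an edge, so \eqref{eq:W} and Lemma~\ref{lem:code} give
\[
\frac12\E_{\y\sim\pi^n}\sum_{\y':\,\y'\sim\y}D_I(1\Vert\rho_k)=\E_{\pi^n}W_k\le C\eta n.
\]
Therefore
\[
\es\le C\eta n\sum_{k=1}^N\int_{t_{k-1}}^{t_k}\E_{\z\sim P_{t+\tau}}\lambda_k(\z)\,\rmd t+o(1).
\]
The quantity $n^{-1}\log(P_{t_k+\tau}(\z)/P_{t_k}(\z))$ is an increasing affine function of $|\z|/n$. Its value at $\theta(t_k)$ is $-\mathrm{kl}(\theta(t_k)\Vert\theta(t_k+\tau))\le-c\tau^2<-2N\beta$. If $t\le t_k-\tau$, then $|\z|/n\to\theta(t+\tau)\le\theta(t_k)$ in probability, so $\E\lambda_k\to0$. By bounded convergence each integral is at most $\tau+o(1)$. Hence $\es\le CN\tau\eta n=Ch^{1/8}\eta n$. As $e^{-T}\le h^2$ and $T\le C\log N$,
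\begin{equation}\label{eq:upper}
\B\le Cn\big(h^2\log N+h^{1/8}\eta\big)\le Ch^{1/8}\eta n.
\end{equation}

\emph{Sampling error.} In the last $N$ steps, which take total time one, the block $\y$ is a Markov chain by itself. Set its jump rates from all states in $G^c$ to zero. This changes the probability of any event by at most $ne^{-n}$. Let $L$ be the generator of the modified chain in the step that uses $\hat s_{t_k}$, and let $g=\mathbf 1_G/f_{t_k}$. For $\y\in G$, by \eqref{eq:W},
\[
Lg(\y)\le\frac12\sum_{\y':\,\y'\sim\y}\rho_k(\y,\y')\Big(\frac1{f_{t_k}(\y')}-\frac1{f_{t_k}(\y)}\Big)=-W_k(\y)g(\y)\le-c\eta n\,g(\y).
\]
On $G^c$ we have $Lg=g=0$. So the step multiplies $\E g$ by at most $e^{-c\eta nh}$. Since $f_{t_k}$ varies on $G$ by a factor of at most $e^{\beta n}$, the step multiplies the probability of $G$ by at most $e^{\beta n-c\eta nh}$. After $N$ steps,
\[
p_{T-\delta}(\y\in G)\le e^{N\beta n-c\eta n}+ne^{-n}\le e^{-c\eta n/2}.
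\]
On the other hand $q_\delta(\y\in G)\to1$. Applying the data processing inequality to this event,
\[
\KL(q_\delta\Vert p_{T-\delta})\ge q_\delta(\y\in G)\log\frac1{p_{T-\delta}(\y\in G)}-\log2\ge c\eta n.
\]
Together with \eqref{eq:upper}, this proves the theorem.
\end{proof}

\section{Omitted Proofs in Appendix~\ref{app:A}}\label{app:B}
\subsection{Proof of Lemma~\ref{lem:dec}}
The law $p_{T-t}$ is positive, since the sampler starts from $\pi^d$ and has finite rates. Let $g=q_t/p_{T-t}$ and $r=g(\y)/g(\x)$. Between grid points, the Kolmogorov equations of the reverse process and of the sampler give
\begin{align*}
-\frac{\rmd}{\rmd t}\KL(q_t\Vert p_{T-t})
&=\frac1S\sum_{\x\sim\y}\Big[q_t(\x)s_t\log\frac{g(\y)}{g(\x)}-p_{T-t}(\x)\hat s_{\bar t}\big(g(\y)-g(\x)\big)\Big]\\
&=\frac1S\sum_{\x\sim\y}q_t(\x)\big[s_t\log r-\hat s_{\bar t}(r-1)\big]
\le\frac1S\sum_{\x\sim\y}q_t(\x)D_I(s_t\Vert\hat s_{\bar t}),
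\end{align*}
because the last bracket is largest at $r=s_t/\hat s_{\bar t}$. By \eqref{eq:score}, $s_t/s_{\bar t}\le(1+S/\delta)^2$. So the scalar inequality \eqref{eq:tri} of Appendix~\ref{app:C} gives
\[
D_I(s_t\Vert\hat s_{\bar t})\le2D_I(s_t\Vert s_{\bar t})+2(1+S/\delta)^2D_I(s_{\bar t}\Vert\hat s_{\bar t}).
\]
Integrate over $[\delta,T]$, and use \eqref{eq:init} and Assumption~\ref{ass}. \qed

\subsection{Proof of Lemma~\ref{lem:move}}
\emph{Part (a).} Both $s_t$ and $s_{\bar t}$ lie in the interval \eqref{eq:score}, so
\[
D_I(s_t\Vert s_{\bar t})\le(s_t-s_{\bar t})\log(s_t/s_{\bar t})\le(2S/t)^2.
\]
Each state has fewer than $dS$ neighbors. Hence $F(t,\bar t)\le4dS^2/t^2$, which integrates to (a).

\medskip\noindent\emph{Part (b).} Let $0\le a\le h\le\delta\le1$. We first describe $R_v$ at $v=\delta+a$. Draw $A\sim b_v$ and then $\x\sim\mu_A$, so that $\x$ has law $q_v$. Put $\xi_i=1/(e^v-1)$ for $i\in A$ and $\xi_i=-1$ otherwise. The $\xi_i$ are independent and centered, with $\E\xi_i^2=1/(e^v-1)\le1/\delta$. By \eqref{eq:mix}, $R_v(\x)=\E[(\tilde m,\tilde w)\mid\x]$, where
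\[
\tilde m=\frac{b_{v-a}(A)}{b_v(A)}=\prod_{i=1}^d\big(1-(e^a-1)\xi_i\big),\qquad
\tilde w=\frac{h\dot b_v(A)}{b_v(A)}=h\sum_{i=1}^d\xi_i.
\]
Jensen's inequality, for any convex $\Phi$, and the bound $(e^a-1)^2\le3h^2$ give
\begin{equation}\label{eq:jensen}
\E_{q_{\delta+a}}\Phi(R_{\delta+a})\le\E\Phi(\tilde m,\tilde w),\qquad\E\tilde m=1,\qquad\E\tilde m^2\le(1+3h^2/\delta)^d\le e^{3\gamma}.
\end{equation}

Take $\Phi=m\log m$. Since $D_I$ is homogeneous of degree one, for every $v>a$ we have
\[
q_v(\y)D_I\big(m_v(\y)\Vert m_v(\x)\big)=q_{v-a}(\x)D_I(s_{v-a}\Vert s_v).
\]
Proposition~\ref{prop:diss} and \eqref{eq:jensen} therefore give
\[
\int_{\delta+a}^\infty F(v-a,v)\,\rmd v\le\E[\tilde m\log\tilde m]\le\log\E\tilde m^2\le3\gamma.
\]
Since $M(\sigma)=\int_0^h\sum_{k\ge1}F(\sigma+kh-a,\sigma+kh)\,\rmd a$ and $F\ge0$,
\[
\int_\delta^{\delta+h}M(\sigma)\,\rmd\sigma=\int_0^h\int_{\delta+h}^\infty F(v-a,v)\,\rmd v\,\rmd a\le3\gamma h.
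\]

\medskip\noindent\emph{Part (c).} Take $\Phi=(m+w^2)^2$. As $|h\xi_i|\le1$, we have $\E\tilde w^2\le\gamma$ and $\E\tilde w^4\le\gamma+3\gamma^2$. Hence
\begin{equation}\label{eq:moment}
\E\Phi(\tilde m,\tilde w)-1=\E(\tilde m-1+\tilde w^2)^2+2\E\tilde w^2\le2(e^{3\gamma}-1)+4\gamma+6\gamma^2\le4(e^{3\gamma}-1).
\end{equation}
The second derivative of $\Phi$ in a direction $(\alpha,\beta)$ is $2(\alpha+2w\beta)^2+4(m+w^2)\beta^2\ge4m\beta^2$. So $\Phi$ is convex. Writing $\Delta_v=w_v(\y)-w_v(\x)$, Taylor's formula with integral remainder gives
\begin{equation}\label{eq:hess}
D_\Phi\big(R_v(\y)\Vert R_v(\x)\big)\ge\big(\tfrac43m_v(\x)+\tfrac23m_v(\y)\big)\Delta_v^2\ge\tfrac23\big(m_v(\x)+m_v(\y)\big)\Delta_v^2.
\end{equation}

Fix $t$ and $\x\sim\y$. Let $\phi(a)=D_I(s_t\Vert s_{t+a})$, and let $\phi_*$ be its maximum on $[0,h]$. Then $\phi(0)=0$ and $h\phi'(a)=(s_{t+a}-s_t)\Delta_{t+a}$. By \eqref{eq:quad}, $(s_{t+a}-s_t)^2\le2(s_t+s_{t+a})\phi_*$. The Cauchy--Schwarz inequality gives
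\[
\phi_*^2\le h\int_0^h\phi'(a)^2\,\rmd a\le\frac{2\phi_*}h\int_0^h(s_t+s_{t+a})\Delta_{t+a}^2\,\rmd a.
\]
With lag $a$ and $v=t+a$, we have $q_t(\x)(s_t+s_v)=q_v(\y)(m_v(\y)+m_v(\x))$. Together with \eqref{eq:hess}, this yields
\[
q_t(\x)D_I(s_t\Vert s_{\bar t})\le q_t(\x)\phi_*\le\frac3h\int_0^hq_{t+a}(\y)D_\Phi\big(R_{t+a}(\y)\Vert R_{t+a}(\x)\big)\,\rmd a,
\]
where $R_{t+a}$ is formed with lag $a$. Apply $\frac1S\sum_{\x\sim\y}$ and integrate over $t\ge\delta$. For each fixed $a$, Proposition~\ref{prop:diss}, \eqref{eq:jensen} and \eqref{eq:moment} bound the $t$-integral by $4(e^{3\gamma}-1)$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
For $k\in[N]$ let $\theta_k=\theta(t_k)$ and $r_k=\lfloor(\theta_k+2\eta)n\rfloor$. Since $t_k\le2$, we have $\theta_k+2\eta<1/2$ for large $N$. Draw $\lceil n2^n/\binom n{r_k}\rceil$ independent uniform points. A given $\y$ is at distance exactly $r_k$ from none of them with probability at most $e^{-n}<2^{-n}$. So there is a list $\mathcal C_k$ of this size that has a point at distance $r_k$ from every $\y$. Let $\nu=\sum_k\omega_k\,\mathrm{Unif}(\mathcal C_k)$, which has negligible mass. Keeping one term of $f_{t_k}$ and using Stirling's formula, we get for every $\y$
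\begin{equation}\label{eq:lower}
f_{t_k}(\y)\ge\frac{\omega_k}{2n}\binom n{r_k}\theta_k^{r_k}(1-\theta_k)^{n-r_k}=\omega_ke^{-n\,\mathrm{kl}(\theta_k+2\eta\Vert\theta_k)-o(n)}\ge\omega_ke^{-\beta n/2}.
\end{equation}
The last step uses $\mathrm{kl}(\theta_k+2\eta\Vert\theta_k)\le4\eta^2/(\theta_k(1-\theta_k))\le2\beta/5$.

Let $G_0$ consist of the points at distance more than $(\theta_j+\eta)n$ from $\mathcal C_j$ for every $j\in[N]$. With $H$ the binary entropy, a union bound gives
\[
\pi^n(G_0^c)\le\sum_je^{n[H(\theta_j+\eta)-H(\theta_j+2\eta)]+o(n)},
\]
which is negligible. Expand $f_{t_k}(\y)$ as a sum over $j\in[N]$ and $\bu\in\mathcal C_j$. Call a term \emph{main} if $j=k$ and $\eta\le|\y-\bu|/n-\theta_k\le\sqrt\beta$. Let $e_k(\y)$ be the sum of the other terms. For fixed $\bu$, the weights $P_{t_k}(\y-\bu)$ make $|\y-\bu|$ binomial with parameters $n$ and $\theta_k$. Hoeffding's inequality, $\Pr(\mathrm{Bin}(n,\theta)\ge(\theta+\zeta)n)\le e^{-2\zeta^2n}$ for $\zeta\ge0$, therefore gives
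\[
\E_{\pi^n}[e_k\mathbf 1_{G_0}]\le\sum_{j<k}\omega_j+\omega_ke^{-2\beta n}+\sum_{j>k}\omega_je^{-2(\theta_j-\theta_k)^2n}\le N\omega_ke^{-\beta n}.
\]
Here we used $2(\theta_j-\theta_k)^2\ge c(j-k)^2h^2\ge(j-k+1)\beta$ for $j>k$ and large $N$. The sum of the main terms has mean at most $\omega_k$. By Markov's inequality, removing a negligible part of $G_0$ leaves a set $G$ on which, for all $k\in[N]$,
\[
e_k\le\omega_ke^{-3\beta n/4},\qquad f_{t_k}\le\omega_ke^{\beta n/2}.
\]
Finally, $W_k(\y)$ is an average of the numbers
\[
\partial_t\log P_t(\y-\bu)\big|_{t=t_k}=\frac{\dot\theta(t_k)}{\theta_k(1-\theta_k)}\big(|\y-\bu|-\theta_kn\big),
\]
with weights proportional to the terms of $f_{t_k}(\y)$. These numbers lie in $[c\eta n,C\eta n]$ for main terms, and in $[-Cn,Cn]$ for all terms. On $G$ the other terms have total weight at most $e^{-\beta n/4}$, by \eqref{eq:lower}. This gives the bounds on $W_k$. \qed

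\section{Bregman Divergence}\label{app:C}
\begin{proposition}
For all $a,b,c>0$,
\begin{align}
(a-b)^2&\le2\max\{a,b\}\,D_I(a\Vert b),\label{eq:quad}\\
D_I(a\Vert c)&\le2D_I(a\Vert b)+2\max\{1,a/b\}\,D_I(b\Vert c).\label{eq:tri}
\end{align}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:quad} is Taylor's theorem with $I''(z)=1/z$. For \eqref{eq:tri}, expand the definitions to get
\[
D_I(a\Vert c)-D_I(a\Vert b)=D_I(b\Vert c)+(b-a)\log\frac cb=\frac abD_I(b\Vert c)+\frac{(a-b)(b-c)}b.
\]
The cross terms are nonpositive unless $b$ lies between $a$ and $c$. If $a\le b\le c$, put $z=\log(c/b)\ge0$. Then $D_I(b\Vert c)=b(e^z-1-z)\ge bz^2/2$, and by \eqref{eq:quad},
\[
(b-a)z\le\frac{(b-a)^2}{2b}+\frac{bz^2}2\le D_I(a\Vert b)+D_I(b\Vert c).
\]
If $c\le b\le a$, then again by \eqref{eq:quad},
\[
\frac{(a-b)(b-c)}b\le\frac{(a-b)^2}{2a}+\frac ab\cdot\frac{(b-c)^2}{2b}\le D_I(a\Vert b)+\frac abD_I(b\Vert c).\qedhere
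\]
\end{proof}

\end{document}
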